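\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of Averaging for Stochastic Recursive Inclusions
with Iterate-Dependent Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Yaji and Bhatnagar on stochastic approximation with
set-valued drift and iterate-dependent Markov noise. The theorem says that the interpolated
iterates form an asymptotic pseudotrajectory of the averaged differential inclusion, and we prove
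it under the original assumptions. The proof uses the joint occupation measure of the iterate, the
noise and the selected drift over a short time window. This measure is carried by the graph of the
drift, so the drift does not have to be approximated or parametrized, and no space of
measure-valued functions is needed. The same averaging lemma gives the regularity of the mean
field required for the limit set theorem.
\end{abstract}

\section{Introduction}

The classical stochastic approximation recursion in $\R^d$ is
\begin{equation*}
 X_{n+1}=X_n+a(n)\left(h(X_n)+M_{n+1}\right),
\end{equation*}
with a Lipschitz drift $h$, step sizes $a(n)$ and additive noise $M_n$. The ODE method describes
its long-run behavior by showing that the interpolated iterates are an \emph{asymptotic
pseudotrajectory} (APT) of $\dot x=h(x)$; see \cite{benaim}. In \cite{bhs} the method was carried
over to set-valued drifts, for which the limit is a differential inclusion.

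The drift may also depend on a Markov noise $S_n$ whose transition kernel varies with the iterate.
For single-valued drifts this is treated in \cite{bmp} through the Poisson equation. It is treated
in \cite{borkar} through occupation measures, an approach which allows several stationary
distributions. Yaji and Bhatnagar \cite{yb} brought set-valued drift and Markov noise together in
the recursion
\begin{equation}\label{rec}
 X_{n+1}-X_n-a(n)M_{n+1}\in a(n)H(X_n,S_n).
\end{equation}
Their main result \cite[Theorem 6.6]{yb} is that the interpolated iterates are an APT of the
inclusion obtained by integrating $H(x,\cdot)$ against the stationary distributions of the noise
at $x$.

The proof in \cite{yb} encloses $H$ in a decreasing sequence of continuous set-valued maps and
parametrizes each of them by the unit ball. It analyzes each of the resulting single-valued
recursions in a compact space of measure-valued functions of time. It then returns to $H$ by
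showing that averaging commutes with the intersection of the enclosures. The two-timescale sequel
\cite{yb2} also works through such parametrizations, and we know of no shorter proof in this
generality.

In this paper we remove all of these steps. Let $V_n\in H(X_n,S_n)$ be the drift actually used at
step $n$, and consider the distribution of $(X_n,S_n,V_n)$ over a late time window of length
$\epsilon$. Send the window to infinity along a limit curve $x^*$ of the iterates, and then let
$\epsilon\to0$ at a time $u$ where $x^*$ is differentiable. We obtain the law of a triple
$(Y,S,V)$ in which $Y=x^*(u)$, the law of $S$ is stationary at $x^*(u)$, and
$\mathbb{E}V=\dot x^*(u)$. As the graph of $H$ is closed and its values are convex,
\begin{equation*}
 \dot x^*(u)=\mathbb{E}\big[\mathbb{E}[V\,|\,S]\big]
 \qquad\text{with}\qquad \mathbb{E}[V\,|\,S]\in H(x^*(u),S).
\end{equation*}
This is the averaged inclusion.

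The ingredients have precedents. The martingale that detects stationarity is Borkar's
\cite{borkar} and is used in \cite{yb} as well. The Arzel\`a--Ascoli step is the usual one
\cite{benaim,bhs,yb}. Joint occupation measures of position and velocity are used by Bianchi and
Rios-Zertuche \cite{brz} and by Borkar and Shah \cite{bs}. In particular, the passage from a
measure on a closed graph to a selection by a conditional mean occurs in
\cite[Proposition 4.8]{brz}; compare also \cite[Lemma 4.2]{yb}. The papers \cite{brz,bs} have no
Markov noise, and they average over the whole past in order to study invariant measures. Averaging
over short windows is classical in stochastic approximation \cite{ky} and in singular
perturbation theory \cite{av}. Our contribution is to combine these ideas into a direct proof of
the theorem of \cite{yb}.

\medskip
\noindent\emph{Organization of the paper:}
Section \ref{sec:ass} lists the assumptions and section \ref{sec:back} the textbook facts that we
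use. Section \ref{sec:di} defines the limiting inclusion and proves the averaging lemma. Section
\ref{sec:an} proves the main result, Theorem \ref{apt}, and deduces the limit set theorem. Section
\ref{sec:var} comments on two variants of the noise assumption, and section \ref{sec:con}
concludes. No result of \cite{yb} is used in any proof.

\section{Recursion and assumptions}\label{sec:ass}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\cS$ is a compact metric space. For a compact
metric space $E$, we write $\cC(E)$ for the continuous real functions on $E$ and $\cP(E)$ for the
Borel probability measures on $E$ with the topology of weak convergence. The random variables
$X_n,M_n\in\R^d$ and $S_n\in\cS$ are defined on $(\Omega,\mathcal{F},\mathbb{P})$ and satisfy
\eqref{rec}. The assumptions are those of \cite{yb}.
\begin{itemize}
 \item[(A1)] The set-valued map $H$ from $\R^d\times\cS$ to $\R^d$ has non-empty compact convex
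 values and a closed graph. There is $K>0$ such that $\|v\|\le K(1+\|x\|)$ whenever $v\in H(x,s)$.
 \item[(A2)] There is a continuous map $\Pi:\R^d\times\cS\to\cP(\cS)$ such that, for every
 $n\ge0$ and every Borel set $B\subseteq\cS$,
 \[
  \mathbb{P}(S_{n+1}\in B\,|\,X_m,S_m,\ m\le n)=\Pi(X_n,S_n)(B)\quad\text{a.s.}
 \]
 \item[(A3)] The real sequence $\{a(n)\}_{n\ge0}$ is non-increasing, with $a(0)\le1$,
 $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
 \item[(A4)] Let $\tau(n,T):=\min\{m>n:\sum_{k=n}^{m-1}a(k)\ge T\}$. Almost surely, for every
 $T>0$,
 \[
  \Delta(n,T):=\max_{n\le k\le\tau(n,T)}\Big\|\sum_{m=n}^{k}a(m)M_{m+1}\Big\|\to0
  \quad\text{as }n\to\infty.
 \]
 \item[(A5)] Almost surely, $\sup_n\|X_n\|<\infty$.
\end{itemize}
Assumption (A2) imposes no irreducibility and no uniqueness of stationary distributions.
Assumption (A3) forces $a(n)>0$ and $a(n)\to0$. We may therefore define the selected drift
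\begin{equation*}
 V_n:=\frac{X_{n+1}-X_n}{a(n)}-M_{n+1}\ \in\ H(X_n,S_n).
\end{equation*}

\section{Background}\label{sec:back}

We use the Arzel\`a--Ascoli theorem, the almost everywhere differentiability of Lipschitz curves,
the almost sure convergence of $L^2$-bounded martingales, and the following facts about measures
(see, for example, \cite{dudley}).
\begin{itemize}
 \item[(F1)] If $E$ is a compact metric space, then $\cC(E)$ is separable and every sequence in
 $\cP(E)$ has a convergent subsequence.
 \item[(F2)] A probability measure on $\cS\times\R^d$ with first marginal $\mu$ can be written as
 $\mu(ds)\kappa(s,dv)$ for a Borel probability kernel $\kappa$.
 \item[(F3)] If a probability measure is carried by a compact convex subset of $\R^d$, then its
 mean lies in that subset.
\end{itemize}

\begin{definition}[Aumann integral]
A \emph{selection} of $H(x,\cdot)$ is a Borel map $g:\cS\to\R^d$ with $g(s)\in H(x,s)$ for every
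$s$. By (A1) it is bounded. For $\mu\in\cP(\cS)$, the integral $\int H(x,s)\,\mu(ds)$ is the set of
all vectors $\int g\,d\mu$, where $g$ is a selection of $H(x,\cdot)$.
\end{definition}

One selection is always available, namely the unique point $g_x(s)$ of least norm in $H(x,s)$. To
see that $g_x$ is Borel, let $F\subseteq\R^d$ be closed and put
$m_F(s):=\min\{\|v\|:v\in H(x,s)\cap F\}$, with $\min\emptyset=\infty$. For real $c$, the set
$\{m_F\le c\}$ is the projection of the compact set $\{(s,v):v\in H(x,s)\cap F,\ \|v\|\le c\}$.
Hence $m_F$ is Borel, and so is the set $g_x^{-1}(F)=\{m_F=m_{\R^d}\}$.

\section{Limiting differential inclusion and its properties}\label{sec:di}

Let $D(x)$ be the set of stationary distributions of the kernel $\Pi(x,\cdot)$, that is, of all
$\mu\in\cP(\cS)$ with $\mu=\int\Pi(x,s)\,\mu(ds)$. The limiting differential inclusion (DI) is
\begin{equation}\label{di}
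 \frac{dx}{dt}\in\hat H(x),\qquad
 \hat H(x):=\bigcup_{\mu\in D(x)}\int_{\cS}H(x,s)\,\mu(ds).
\end{equation}
A \emph{solution} is a locally absolutely continuous curve $\R\to\R^d$ which satisfies \eqref{di}
at almost every time. We write $\Sigma$ for the set of all solutions.

For $f\in\cC(\cS)$, put
\[
 \Pi f(x,s):=\int_{\cS}f(s')\,\Pi(x,s)(ds'),\qquad \cA f(x,s):=\Pi f(x,s)-f(s).
\]
By (A2), $\cA f$ is continuous. Fix a dense sequence $\{f_i\}_{i\ge1}$ in $\cC(\cS)$. Since the
integrals of the $f_i$ determine a probability measure on $\cS$,
\begin{equation}\label{stat}
 \mu\in D(x)\iff\int_{\cS}\cA f_i(x,s)\,\mu(ds)=0\ \text{ for every }i.
\end{equation}

\begin{definition}[balanced measure]
For $r>0$, let
\[
 G_r:=\{(y,s,v):\ \|y\|\le r,\ s\in\cS,\ v\in H(y,s)\},
\]
which is compact by (A1). We call $\nu\in\cP(G_r)$ \emph{balanced} if
$\int\cA f_i(y,s)\,d\nu=0$ for every $i$.
\end{definition}

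In integrals over $G_r$, the letters $y,s,v$ always denote the three coordinates. The next lemma
is our criterion for membership in $\hat H(x)$.

\begin{lemma}[averaging]\label{avg}
Let $x,z\in\R^d$ and $r>0$. Suppose that $\nu_k\in\cP(G_r)$, $k\ge1$, are balanced and that
\[
 \int\|y-x\|\,d\nu_k\to0,\qquad\int v\,d\nu_k\to z.
\]
Then $z\in\hat H(x)$.
\end{lemma}

\begin{proof}
By (F1), a subsequence of $\{\nu_k\}$ converges to some $\nu\in\cP(G_r)$. The functions $\cA f_i$,
$\|y-x\|$ and $v$ are continuous on $G_r$. Hence $\nu$ is balanced, $y=x$ holds $\nu$-a.e., and
$\int v\,d\nu=z$. Using (F2), write the law of $(s,v)$ under $\nu$ as $\mu(ds)\kappa(s,dv)$. For
every $i$,
\[
 \int\cA f_i(x,s)\,\mu(ds)=\int\cA f_i(y,s)\,d\nu=0,
\]
so $\mu\in D(x)$ by \eqref{stat}.

Since $v\in H(x,s)$ holds $\nu$-a.e., we have $\kappa(s,H(x,s))=1$ for all $s$ outside a Borel
$\mu$-null set $N$. Put $g(s):=\int v\,\kappa(s,dv)$ for $s\notin N$, and $g(s):=g_x(s)$ for
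$s\in N$. By (F3), $g$ is a selection of $H(x,\cdot)$. Therefore $z=\int g\,d\mu\in\hat H(x)$.
\end{proof}

A set-valued map is called \emph{Marchaud} if it has non-empty compact convex values, a closed
graph and at most linear growth. The following consequence of Lemma \ref{avg} is needed only for
the limit set theorem, and not for the main result.

\begin{lemma}[mean field]\label{march}
The map $\hat H$ is Marchaud.
\end{lemma}

\begin{proof}
By (A1), every $z\in\hat H(x)$ satisfies $\|z\|\le K(1+\|x\|)$. Let $\mu_k$ be the average of the
laws at times $0,\dots,k-1$ of a chain with kernel $\Pi(x,\cdot)$. By telescoping,
$|\int\cA f_i(x,s)\,\mu_k(ds)|\le2\|f_i\|_\infty/k$. So any limit point $\mu$ of $\{\mu_k\}$ lies
in $D(x)$, and $\hat H(x)$ contains $\int g_x\,d\mu$.

Let $\|x\|\le r$ and $z=\int g\,d\mu$, where $\mu\in D(x)$ and $g$ is a selection of $H(x,\cdot)$.
The image of $\mu$ under $s\mapsto(x,s,g(s))$ is a balanced measure on $G_r$ under which $y=x$ and
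$v$ has mean $z$. If $z_k\in\hat H(x_k)$ and $(x_k,z_k)\to(x,z)$, then Lemma \ref{avg}, applied to
the corresponding measures, gives $z\in\hat H(x)$. Thus the graph is closed and the values are
compact. For convexity, take a convex combination of two such measures with the same $x$, and apply
Lemma \ref{avg} to the constant sequence.
\end{proof}

\section{Recursion analysis}\label{sec:an}

Assumptions (A1)--(A5) are in force in this section. We first dispose of the two noise terms, then
prove the main result, and finally turn to limit sets.

\subsection{Preliminaries}

Let $t(0):=0$ and $t(n):=\sum_{k=0}^{n-1}a(k)$. Define $\bar x:\R\to\R^d$ by $\bar x(t(n)):=X_n$,
by linear interpolation between these times, and by $\bar x(t):=X_0$ for $t<0$. Write $[t]:=n$ for
$t\in[t(n),t(n+1))$, and $[t]:=0$ for $t<0$. The next lemma is the only probabilistic step.

\begin{lemma}[Markov noise]\label{mart}
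For every $f\in\cC(\cS)$, the series $\sum_n a(n)\,\cA f(X_n,S_n)$ converges almost surely.
\end{lemma}

\begin{proof}
Its $n$th term equals
\[
 a(n)\big(\Pi f(X_n,S_n)-f(S_{n+1})\big)
 +\big(a(n+1)f(S_{n+1})-a(n)f(S_n)\big)
 +\big(a(n)-a(n+1)\big)f(S_{n+1}).
\]
By (A2), the first summands are martingale differences for the filtration generated by
$\{(X_n,S_n)\}$. They are bounded by $2\|f\|_\infty a(n)$, so by (A3) their partial sums are
bounded in $L^2$ and converge a.s. The second summands telescope, and $a(n)f(S_n)\to0$. The third
summands are absolutely summable, because $a(n)$ is positive and non-increasing.
\end{proof}

Let $\Omega^*$ be the event of probability one on which \eqref{rec}, (A4) and (A5) hold and the
series of Lemma \ref{mart} converges for every $f_i$. From now on we fix $\omega\in\Omega^*$ and
set
\[
 r:=1+\sup_n\|X_n\|,\qquad C:=K(1+r).
\]
Then $(X_n,S_n,V_n)\in G_r$ and $\|V_n\|\le C$ for every $n$. The next lemma restates our
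information on the noise in continuous time.

\begin{lemma}[late windows]\label{win}
For every $T>0$ and every $i$, as $t\to\infty$,
\begin{itemize}
 \item[(i)] $\displaystyle\sup_{0\le u\le T}
 \Big\|\bar x(t+u)-\bar x(t)-\int_t^{t+u}V_{[q]}\,dq\Big\|\to0$,
 \item[(ii)] $\|X_{[t]}-\bar x(t)\|\to0$,
 \item[(iii)] $\displaystyle\int_t^{t+T}\cA f_i(X_{[q]},S_{[q]})\,dq\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t\ge0$ and $n:=[t]$, so that $n\to\infty$ as $t\to\infty$.
\begin{itemize}
 \item[(i)] The function $W(p):=\bar x(p)-\int_0^pV_{[q]}\,dq$ is affine on each interval
 $[t(m),t(m+1)]$, with increment $a(m)M_{m+1}$. Since $a(n)\le1$, the interval $[t,t+T]$ lies in
 $[t(n),t(\tau(n,T+1))]$. Hence $\|W(t+u)-W(t)\|\le2\Delta(n,T+1)$ for $0\le u\le T$, and (A4)
 applies.
 \item[(ii)] We have $\|X_n-\bar x(t)\|\le\|X_{n+1}-X_n\|\le Ca(n)+\Delta(n,1)\to0$.
 \item[(iii)] The function $t\mapsto\int_0^t\cA f_i(X_{[q]},S_{[q]})\,dq$ linearly interpolates
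 the partial sums of the series in Lemma \ref{mart}. So it has a finite limit as
 $t\to\infty$.\qedhere
\end{itemize}
\end{proof}

\subsection{Main result -- Asymptotic pseudotrajectory}

\begin{proposition}\label{main}
Every sequence $t_j\to\infty$ has a subsequence along which $\bar x(t_j+\cdot)$ converges,
uniformly on compact subsets of $\R$, to a solution of DI \eqref{di}.
\end{proposition}

\begin{proof}
The curves
\[
 u\mapsto\bar x(t_j)+\int_{t_j}^{t_j+u}V_{[q]}\,dq,\qquad u\in\R,
\]
are $C$-Lipschitz and have norm at most $r$ at $u=0$. Their difference from $\bar x(t_j+\cdot)$
tends to zero uniformly on compact sets, by Lemma \ref{win}(i) (used at $t=t_j$ if $u\ge0$, and at
$t=t_j+u$ if $u<0$). By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which
$\bar x(t_j+\cdot)$ converges, uniformly on compact sets, to a $C$-Lipschitz curve $x^*$. It
remains to show that $\dot x^*(u)\in\hat H(x^*(u))$ at every $u\in\R$ where $x^*$ is
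differentiable.

Fix such a $u$. For $\epsilon>0$, define the occupation measure $\nu_{j,\epsilon}\in\cP(G_r)$ by
\[
 \int\varphi\,d\nu_{j,\epsilon}:=\frac1\epsilon\int_{t_j+u}^{t_j+u+\epsilon}
 \varphi(X_{[q]},S_{[q]},V_{[q]})\,dq,\qquad\varphi\in\cC(G_r).
\]
By (F1), these measures have a limit point $\nu_\epsilon\in\cP(G_r)$ as $j\to\infty$. We apply the
three parts of Lemma \ref{win} in turn. Part (i) gives
\[
 \int v\,d\nu_\epsilon=\frac{x^*(u+\epsilon)-x^*(u)}{\epsilon}.
\]
Part (ii) shows that $X_{[t_j+q]}\to x^*(q)$ uniformly for $q\in[u,u+\epsilon]$, and hence
\[
 \int\|y-x^*(u)\|\,d\nu_\epsilon
 =\frac1\epsilon\int_u^{u+\epsilon}\|x^*(q)-x^*(u)\|\,dq\le C\epsilon.
\]
Part (iii) shows that $\nu_\epsilon$ is balanced. Thus the sequence $\{\nu_{1/k}\}_{k\ge1}$
satisfies the hypotheses of Lemma \ref{avg} with $x=x^*(u)$ and $z=\dot x^*(u)$. Therefore
$\dot x^*(u)\in\hat H(x^*(u))$.
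\end{proof}

The subsequence that defines $\nu_\epsilon$ may depend on $\omega$, $u$ and $\epsilon$. No
consistent or measurable choice is needed, because the inclusion is checked at one time on one
sample path.

Uniform convergence on compact sets of continuous curves $\R\to\R^d$ is metrized by
\[
 \mathbf{D}(\mathbf{x},\mathbf{z}):=\sum_{k\ge1}2^{-k}
 \min\Big\{1,\ \sup_{|u|\le k}\|\mathbf{x}(u)-\mathbf{z}(u)\|\Big\}.
\]
A continuous curve $\mathbf{z}$ is an APT of DI \eqref{di} if
$\mathbf{D}(\mathbf{z}(t+\cdot),\Sigma)\to0$ as $t\to\infty$. This is the definition used in
\cite{yb}, and it is that of \cite{bhs} as corrected in \cite{bhsnote}.

\begin{theorem}[APT]\label{apt}
If (A1)--(A5) hold, then $\bar x$ is almost surely an asymptotic pseudotrajectory of DI
\eqref{di}.
\end{theorem}

\begin{proof}
Suppose that this fails for some $\omega\in\Omega^*$. Then there are $\eta>0$ and $t_j\to\infty$
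with $\mathbf{D}(\bar x(t_j+\cdot),\Sigma)\ge\eta$ for every $j$. This contradicts Proposition
\ref{main}.
\end{proof}

\subsection{Characterization of limit sets}

The limit set is $L(\bar x):=\bigcap_{t\ge0}\overline{\bar x([t,\infty))}$. Its description
\cite[Theorem 6.7]{yb} now follows in the same way as in \cite{yb}. We take the notions of
internally chain transitive set, attracting set, basin and global attractor from \cite{bhs}, along
with two results on a DI with Marchaud right-hand side. First, the limit set of a bounded APT is
internally chain transitive \cite[Theorem 4.3]{bhs}. Second, an internally chain transitive set
that meets the basin of an attracting set $A$ is contained in $A$ \cite[Theorem 3.23]{bhs}.

\begin{theorem}[Limit set]\label{ls}
If (A1)--(A5) hold, then almost surely:
\begin{itemize}
 \item[(i)] $L(\bar x)$ is non-empty, compact and internally chain transitive for DI \eqref{di};
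 \item[(ii)] $L(\bar x)$ lies in every attracting set whose basin it meets;
 \item[(iii)] $L(\bar x)$ lies in the global attractor, if there is one, and if that attractor is
 a single point then $X_n$ converges to it.
\end{itemize}
\end{theorem}

\begin{proof}
By (A5), $\bar x$ is bounded, so $L(\bar x)$ is non-empty and compact. By Lemma \ref{march} and
Theorem \ref{apt} the two quoted results apply, and they give (i) and (ii). Part (iii) is the case
of (ii) in which the basin is $\R^d$.
\end{proof}

\section{Iterate-independent and controlled Markov noise}\label{sec:var}

Two variants of (A2) are considered in \cite[section 7]{yb}. In the first, $\Pi$ does not depend
on $x$. This is a special case of Theorem \ref{apt}.

In the second, a control $Z_n$ in a compact metric space $\mathcal{Z}$ is drawn, given the past,
from a law $\phi(S_n)$. The next state $S_{n+1}$ is then drawn from $\Pi(X_n,S_n,Z_n)$, with $\Pi$
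continuous. By the tower property, the identity in (A2) holds for the kernel
\[
 \Pi_\phi(x,s):=\int_{\mathcal{Z}}\Pi(x,s,z)\,\phi(s)(dz).
\]
So Theorem \ref{apt} applies whenever $\Pi_\phi$ is continuous, and in particular whenever $\phi$
is continuous.

Theorem 7.2 in the arXiv version of \cite{yb} asks only that $\phi$ be measurable and that each
$\Pi_\phi(x,\cdot)$ have a stationary distribution. This is not sufficient. Take
$\cS=\mathcal{Z}=[0,1]$, $\Pi(x,s,z)=\delta_z$, $\phi(s)=\delta_{s/2}$ for $0<s<1$, and
$\phi(0)=\phi(1)=\delta_1$. After $n$ steps the chain lies in $(0,2^{-n})\cup\{1\}$, so $\delta_1$
is its only stationary distribution. With $d=1$ and $H(x,s)=\{s\}$, the averaged equation is
$\dot x=1$. But if $S_0=1/2$, $M_n=0$ and $a(n)=1/(n+1)$, then $S_n=2^{-n-1}$ and $X_n$ converges,
so $\bar x$ is not an APT of $\dot x=1$. The example does not affect the main theorem, since this
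$\Pi_\phi$ is not continuous.

\section{Conclusions}\label{sec:con}

The APT theorem of \cite{yb} follows from one martingale, from weak compactness of the probability
measures on a compact piece of the graph of $H$, and from one conditional mean. Once the selected
drift is recorded as a coordinate, every function integrated in a passage to the limit is
continuous, and $H$ needs no regularization. Once the inclusion is checked at a single time, no
measure-valued function of time is needed either. It would be natural to try the same argument on
the two-timescale recursions of \cite{yb2}; we have not done so here.

\end{document}
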